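# Learning near-optimal conditional lexicographic orderings from arbitrary answers under product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to fit a conditional lexicographic ordering to pairwise comparisons when the answers may be noisy, cyclic, or unrelated to any lexicographic ordering. The $n$ attributes are binary, and the two outcomes of a comparison are drawn independently from an unknown product distribution with arbitrary marginals. For every fixed $\delta>0$ we give a randomized algorithm, polynomial in $n$ and $1/\varepsilon$, that returns a lexicographic preference structure of error at most $(1+\delta)\,\mathrm{opt}+\varepsilon$. Here opt is the least error of a structure of any size. If the marginals are bounded away from 0 and 1, time $n^{O(\log(1/\delta))}\mathrm{poly}(1/\varepsilon)$ suffices, and this exponent has optimal order for statistical query algorithms. Without the product assumption, no polynomial-time learner returning such a structure achieves a constant factor unless NP = RP.

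## 1 Introduction

A recommender system often needs a ranking of multiattribute outcomes that it can both learn and explain. Conditional lexicographic orderings suit this purpose. A traveller may first care whether a hotel is central, then look for quiet among central hotels and for parking among the others. Booth *et al.* (2009, 2010) represent such orderings by trees, called LP-structures, and give a greedy algorithm that finds one consistent with a set of comparisons whenever there is one.

Real answers seldom fit such a tree. One then wants a tree that makes few mistakes, and Booth *et al.* show that minimizing the number of mistakes is NP-hard. They also show that the class has VC dimension $2^n-1$, and they ask whether it can nevertheless be learnt as efficiently as decision trees.

Two lines of work bear on this question. The first concerns lexicographic models. Schmitt & Martignon (2006) prove that, for unconditional orderings and arbitrary sets of pairs, the least number of mistakes is NP-hard to approximate within any constant. Bräuning & Hüllermeier (2012), Liu & Truszczyński (2015) and Moussa & Liu (2019) study heuristics and exact algorithms. Fargier *et al.* (2018, 2022) learn from chosen outcomes instead of comparisons. We know of no polynomial-time constant-factor guarantee for the error of conditional structures on arbitrary answers, even for uniformly distributed outcomes.

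The second line concerns rankings without attributes. Kenyon-Mathieu & Schudy (2007) give an approximation scheme for the ranking closest to a tournament, and Karpinski & Schudy (2011) extend it to other dense ranking problems.

We obtain an approximation scheme for LP-structures over binary attributes, when the two compared outcomes are independent and identically distributed according to a product distribution.

| Distribution of each outcome | Error of the structure returned | Complexity |
|---|---|---|
| any product | $(1+\delta)\mathrm{opt}+\varepsilon$ | polynomial for fixed $\delta$ (Theorem 1) |
| product, marginals bounded away from 0 and 1 | $(1+\delta)\mathrm{opt}+\varepsilon$ | $n^{O(\log(1/\delta))}\mathrm{poly}(1/\varepsilon)$, tight for statistical queries (Props. 3, 4) |
| arbitrary | $O(\mathrm{opt})+\varepsilon$ | not polynomial unless NP = RP (Prop. 5) |

Our algorithms use only statistical estimates. In contrast, decision trees of polynomial size need superpolynomially many statistical queries of inverse-polynomial tolerance, even under the uniform distribution and without noise (Blum *et al.*, 1994).

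The main difficulty comes from attributes with a rare value. Testing such an attribute settles few comparisons, so a little noise can hide the best root. Moreover, ordering many such attributes already contains the tournament problem.

Several ideas are borrowed. Treating instances of large and small optimum separately, and repositioning a few doubtful elements, come from the ranking schemes above. Random pivots are used by Ailon *et al.* (2008), and low-rank approximation of tensors by Fernandez de la Vega *et al.* (2005). The learning model is that of Kearns *et al.* (1994), with the form of guarantee that Daniely (2015) obtains for halfspaces.

Section 2 gives the setting and the main theorem. Section 3 achieves a constant additive error. Section 4 shows how to choose the top of the tree when opt is small, and Section 5 combines the two. Section 6 proves the lower bounds.

## 2 Lexicographic structures and the learning setting

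### 2.1 Structures

There are $n$ attributes $X,Y,\dots$ with values 0 and 1. An *outcome* $\alpha$ assigns a value to each of them. A *cell* is the set of outcomes extending some partial assignment.

**Definition 1.** A *structure* is a binary tree in which each internal node has an attribute, a sign, and two outgoing edges labelled 0 and 1. Every attribute occurs exactly once on every branch. Two distinct outcomes are compared at the node where their branches part. The one with value 1 is preferred if the sign is $+$, and the other one if it is $-$.

These are the complete CP&I structures of Booth *et al.*, the most general of their six classes. We write $\sigma(\alpha,\beta)=1$ if $\sigma$ prefers $\alpha$, $-1$ if it prefers $\beta$, and $0$ if $\alpha=\beta$.

The outcomes reaching a node form a cell, which is an interval of the ordering. The restriction of a structure to any cell is a structure on the free attributes of that cell. Where a subtree is said to be arbitrary, we take an unconditional one, which has a description of size $O(n)$.

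### 2.2 The learning setting

An example consists of independent outcomes $\alpha,\beta\sim\mu$ and an answer in $\{-1,1\}$, where 1 means that $\alpha$ is chosen. The mean answer $g(\alpha,\beta)\in[-1,1]$ is arbitrary. We may assume $g(\beta,\alpha)=-g(\alpha,\beta)$, by swapping the outcomes and negating the answer with probability $1/2$.

**Definition 2.** The *error* of $\sigma$ is the probability that $\alpha\ne\beta$ and the answer differs from $\sigma(\alpha,\beta)$:
$$\mathrm{err}(\sigma)=\tfrac12\big(\Pr[\alpha\neq\beta]-\mathbb E[\sigma g]\big).$$
Its minimum over all structures is denoted opt.

**Theorem 1.** *Fix $\delta>0$. There is a randomized algorithm, polynomial in $n$ and $1/\varepsilon$, with the following property. For every product distribution $\mu$ on $n$ binary attributes and every $g$, given independent examples, it returns with probability at least $2/3$ a structure of error at most $(1+\delta)\,\mathrm{opt}+\varepsilon$.*

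It suffices to prove this with $O(\varepsilon)$ in place of $\varepsilon$. "Polynomial" will mean polynomial in $n$ and $1/\varepsilon$, the other parameters being fixed.

Our algorithms use examples only to estimate expectations of polynomially bounded functions, to inverse-polynomial accuracy, conditionally on events of inverse-polynomial probability. With fresh examples for each estimate, all are accurate with probability $0.99$. We assume that they are.

We may also assume that $\mu$ is known and that $p_X=\Pr[\alpha(X)=1]$ lies in $[\varepsilon/2n,\,1/2]$ for all $X$:

- Estimate the marginals within $\varepsilon/n$, and set aside the attributes whose rarer value has estimate below $2\varepsilon/n$. Discard the examples showing one of these values, and append these attributes at the bottom of the output. This changes errors by $O(\varepsilon)$.
- Estimate the other marginals so well that the estimated product is within total variation distance much smaller than every accuracy used. The examples then give valid estimates for this known product.
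- Rename values so that $p_X\le1/2$.

The *weight* of a set $U$ of attributes is $w(U)=\sum_{X\in U}p_X$. The *mass* of a set of outcomes is its probability.

## 3 Approximation with an additive error

**Proposition 1.** *For every fixed $\zeta>0$ and every product distribution, a structure of error at most $\mathrm{opt}+\zeta$ can be computed in polynomial time.*

For sets of outcomes $C_1,C_2$, let $\Gamma(C_1,C_2)=\mathbb E[g(\alpha,\beta)1_{C_1}(\alpha)1_{C_2}(\beta)]$. We first show that, on large cells, $\Gamma$ is nearly determined by a bounded number of additive statistics.

**Lemma 1.** *Fix $\theta,\xi>0$. In polynomial time one can attach to each attribute value a vector, of constant dimension and polynomial norm, with the following property. Let $S(C)$ be the sum of the vectors of the values fixed by the cell $C$. If $\mu(C_i)\ge\theta/2$ and $\|S(C_i)-S(C_i')\|\le1$ for $i=1,2$, then*
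$$|\mu(C_i)-\mu(C_i')|\le\xi\quad\text{and}\quad|\Gamma(C_1,C_2)-\Gamma(C_1',C_2')|\le\xi .$$

*Proof.* Let $\chi_X(t)=(t-p_X)/\sqrt{p_X(1-p_X)}$. Define $v(C)\in\mathbb R^n$ by $v_X=\chi_X(t)$ if $C$ fixes $X$ to $t$, and $v_X=0$ if $X$ is free. Then
$$1_C(\alpha)/\mu(C)=\prod_X\big(1+v_X\chi_X(\alpha(X))\big),\qquad \|v(C)\|^2\le\prod_X(1+v_X^2)=1/\mu(C).$$
Expand $g$ in the orthonormal basis of products of the $\chi_X$ over the $2n$ coordinates of $(\alpha,\beta)$. With $u=(v(C_1),v(C_2))$ we get
$$\mathbb E[g\mid C_1\times C_2]=\sum_J\hat g(J)\prod_{j\in J}u_j=\sum_k\langle G_k,u^{\otimes k}\rangle .$$
Here $G_k$ is the symmetric tensor with entries $\hat g(J)/k!$ on distinct indices and 0 elsewhere. By Parseval's identity its Frobenius norm is at most $1/\sqrt{k!}$. For cells of mass at least $\theta/4$ we have $\|u\|\le r=\sqrt{8/\theta}$. So the terms beyond some constant degree $k_0$ contribute at most $\xi/4$.

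Let $\kappa\le1/2$ be a small constant. For $1\le k\le k_0$, view $G_k$ as a matrix with $2n$ rows and estimate it within $\kappa$ in Frobenius norm. Let $\Pi$ project onto the span of those left singular vectors of the estimates whose singular values exceed $\kappa$. This span has dimension at most $4k_0/\kappa^2$. For $\|u\|,\|u'\|\le r$, replacing the factors one at a time and using symmetry gives
$$|\langle G_k,u^{\otimes k}-u'^{\otimes k}\rangle|\le kr^{k-1}\|G_k^{\top}(u-u')\|\le kr^{k-1}\big(2\|\Pi(u-u')\|+4r\kappa\big).$$

Take $S(C)=\kappa^{-1}\big(\ln\mu(C),\,\Pi(v(C),0),\,\Pi(0,v(C))\big)$, which is additive over the fixed values. Under the hypothesis, the masses agree within a factor $e^\kappa$, and $\|\Pi(u-u')\|\le2\kappa$. A small enough $\kappa$ gives both conclusions. ∎

*Proof of the proposition.* A *split* of a cell $C$ is given by a set $A$ of free attributes and a sign. It cuts $C$ into the cell $C^0$ where all of $A$ is 0, and the remainder $C^1$. The sign says whether $C^1$ lies above or below $C^0$.

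A *sketch* is a tree of splits, starting from the set of all outcomes, in which $C^1$ is split further only if $|A|=1$. Its unsplit parts are its *pieces*. It can be completed to a structure by replacing each split with a chain of nodes and adding arbitrary subtrees. For every completion $\sigma$, the pairs in different pieces contribute to $\mathbb E[\sigma g]$ the same *score*
$$2\sum_{\text{splits}}\pm\,\Gamma(C^1,C^0)=2\sum_{\text{splits}}\pm\,\Gamma(C,C^0).$$
The equality holds because $g$ is antisymmetric.

*A good sketch exists.* Fix a small $\theta$ and process an optimal structure $\sigma$ from its root, as follows.

- Stop at a leaf, or at a node of mass below $\theta$.
- If the attribute of the node has $p_X>\theta$, split on it and process both children.
- Otherwise follow 0-edges along the longest run of attributes with $p_X\le\theta$ and total weight at most $2\theta$. Split on its attributes of sign $+$, then on those of sign $-$, and process the node reached.

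Of two consecutive stages, one multiplies the mass by at most $e^{-\theta}$. So the number of splits is at most a constant $K(\theta)$. The cells $C$ and $C^0$ of every split have mass at least $\theta/2$. Every piece is a leaf of $\sigma$ or has mass at most $2\theta$.

Consider a run of weight $w$ starting at a cell $C$. Pairs of $C$ showing exactly one value 1 on the run are ordered alike by $\sigma$ and the sketch. Pairs showing at least two have probability at most $2w^2\mu(C)^2$. The runs remove disjoint sets of mass at least $w\mu(C)/2$, so these probabilities sum to at most $8\theta$. Distinct pairs inside the nodes where we stopped have probability at most $\theta$. The score is therefore at least $\mathbb E[\sigma g]-O(\theta)$.

*A similar sketch can be found.* Enumerate the shapes and signs of sketches with at most $K(\theta)$ splits. A sketch of given shape is specified by telling each attribute in which splits it takes part, no two on one branch. This is a constant number of options per attribute.

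Round the vectors of Lemma 1 to a grid, moving each by at most $1/2n$. Record for every split the number $|A|$ and the rounded sums for $C$ and $C^0$. This record is additive over attributes and takes polynomially many values. Dynamic programming over the attributes therefore finds one sketch for each attainable record.

One of these has the record of the good sketch. By Lemma 1 its score is smaller by at most $2K(\theta)\xi$. Each of its pieces is a singleton or has mass at most $2\theta+2\xi$. Any completion of it thus has error at most $\mathrm{opt}+O(\theta+K(\theta)\xi)$. Choose $\theta$ and then $\xi$ small, complete every sketch found, and return the best according to estimated error. ∎

## 4 Choosing the most important attributes

Proposition 1 suffices when opt is at least a constant. When opt is small, we choose only the top of the structure.

**Definition 3.** The *spine* of a structure is its branch of 0-edges. An *opening* $O$ is a sequence of distinct signed attributes, intended as the beginning of a spine. It divides the outcomes into cells, according to which of its attributes, if any, is the first with value 1. We write $\mathrm{err}(O)$ for its error on the pairs lying in different cells, and $\mathrm{val}(O)$ for the least error of a structure that begins with $O$.

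Let $\lambda=1/1000$, let $\eta\le\lambda/2$ be a constant with $1/\eta$ an integer, and put
$$a=\eta^3,\qquad\rho=a^3 .$$
From here to the end of the proof of Theorem 1, the constants in $O(\cdot)$ are absolute.

Fix an optimal structure $\sigma$. Consider the partitions into cells that are singletons or have mass at most $\lambda/2$. For each, take the error of $\sigma$ on the pairs that it separates. Let $c\le\mathrm{opt}$ be the least such value, and fix a partition attaining it. Measuring losses against $c$ will let us add them up over a recursion of unbounded depth.

**Proposition 2.** *Let $\mu$ be a product distribution and $\varepsilon'$ an inverse polynomial. A randomized polynomial-time procedure lists at most $J$ openings, where $J$ depends only on $\eta$. If $\mathrm{opt}\le\rho$, then with probability at least $\eta/4$ the list contains an opening $O$ such that:*

1. *every cell of $O$ is a singleton or has mass at most $e^{-\eta/2}$;*
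2. $\mathrm{val}(O)\le\mathrm{opt}+O(\eta)\,\mathrm{err}(O)+O(\eta^2)\,c+\varepsilon'$.

The procedure estimates an initial segment of the spine of $\sigma$, corrects this estimate, and orders the attributes obtained. In its analysis we assume $\mathrm{opt}\le\rho$.

### 4.1 Locating the beginning of the spine

Let $s(X)$ be the sign of $X$ on the spine of $\sigma$, and $d(X)$ the weight of the attributes before it. Let $E_X$ be the event $\alpha(X)=1$, $\beta(X)=0$. Call $X$ *noisy* if, given $E_X$, the answer contradicts $\sigma$ with probability above $\lambda$.

**Lemma 2.** *The noisy attributes have weight at most $8c/\lambda$.*

*Proof.* Given $E_X$, a cell containing both outcomes must leave $X$ free. So the fixed partition fails to separate them with probability at most $\lambda/2$. Since $\Pr[E_X]\ge p_X/2$, for noisy $X$ the event that $E_X$ holds and $\sigma$ errs on a separated pair has probability at least $\lambda p_X/4$. In particular $p_X\le4c/\lambda$.

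Let $U$ be a set of noisy attributes, and let $N$ count the $X\in U$ for which $E_X$ holds. From $N\le1+\binom N2$ and independence,
$$\lambda w(U)/4\le c+w(U)^2/2 .$$
Hence $w(U)\le\lambda/4$ implies $w(U)\le8c/\lambda$. Since $12c/\lambda\le\lambda/4$, the latter bound persists as noisy attributes are added one at a time. ∎

For each $X$, estimate within $\lambda$ the probability that the answer contradicts each sign, given $E_X$. Let $W$ be the set of attributes for which some sign $\hat s(X)$ has estimate at most $4\lambda$.

Two attributes $X,Y\in W$ *conflict* on a pair if the outcomes differ on both, and $\hat s(X)$ and $\hat s(Y)$ favour different outcomes. Estimate within $\lambda$ the probability that the answer follows $X$, given a conflict. Say that $X$ *beats* $Y$ if the estimate exceeds $1/2$, and that $Y$ beats $X$ otherwise. A pair of non-noisy members of $W$ is *reversed* if the later one on the spine beats the earlier one.

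**Lemma 3.** *Let $X$ be non-noisy. If $d(X)\le\lambda$, then $X\in W$. If $X\in W$, then $\hat s(X)=s(X)$ and $d(X)\le10\lambda$. Moreover, the sum of $p_Xp_Y$ over the reversed pairs is at most $16c$.*

*Proof.* Let $q_X$ be the product of the $1-p_Y$ over the attributes $Y$ before $X$ on the spine. Condition on $E_X$. The pair is decided at the spine node of $X$ with probability $q_X^2\ge1-2d(X)$. If $d(X)\le\lambda$, the estimate for $s(X)$ is therefore at most $4\lambda$.

The pair is decided at an earlier spine node with probability
$$\sum_{Y\text{ before }X}q_Y^2\,2p_Y(1-p_Y)\ \ge\ \tfrac23\sum_{Y\text{ before }X}q_Y^2\big(1-(1-p_Y)^2\big)=\tfrac23(1-q_X^2),$$
and then in either direction with equal probability. So $\sigma$ contradicts $s(X)$ with probability at least $(1-q_X^2)/3$, and the opposite sign with probability at least $1/3$. If $X\in W$, then $\sigma$ contradicts $\hat s(X)$ with probability at most $6\lambda$. Thus $\hat s(X)=s(X)$ and $e^{-2d(X)}\ge q_X^2\ge1-18\lambda$, which gives $d(X)\le10\lambda$.

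Let $U$ be the initial segment $\{X:d(X)\le10\lambda\}$ without its last attribute, so that $w(U)\le10\lambda$. Take a reversed pair with $X$ before $Y$. They conflict with probability at least $p_Xp_Y/4$. Given a conflict, the following hold together with probability at least $1/2-22\lambda\ge1/4$:

- the answer follows $Y$;
- the fixed partition separates the outcomes;
- both outcomes are 0 on $U\setminus\{X,Y\}$.

In that event $\sigma$ follows $X$, and so errs on a separated pair. These events are disjoint for different reversed pairs, since the attributes of $U$ on which a 1 appears determine $\{X,Y\}$. ∎

With probability $1/2$ the procedure uses no pivot. Otherwise it draws a *pivot* $V\in W$ with probability proportional to $p_V$ (using none if $W$ is empty). Every attribute $X$ other than the pivot has two labels in $\{+,-,0\}$.

- Its *true label* is $s(X)$ if it precedes $V$ on the spine, and 0 otherwise.
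- Its *first label* is $\hat s(X)$ if $X\in W$ and $X$ beats $V$, and 0 otherwise.

When there is no pivot, the conditions on $V$ are dropped. The procedure knows the first labels.

**Lemma 4.** *With probability at least $\eta/4$, both of the following hold.*

- *The attributes whose two labels differ have weight at most $132c/\eta$, which is at most $a$.*
- *Either $d(V)\le2\eta$ and $d(V)+p_V\ge\eta$, or there is no pivot and the total weight is below $2\eta$.*

*Proof.* Suppose the total weight is below $2\eta$. If there is no pivot, Lemma 3 shows that only noisy attributes are mislabelled, and Lemma 2 applies.

Otherwise, the attributes $V$ satisfying the two inequalities have weight at least $\eta$, because their intervals $[d(V),d(V)+p_V]$ cover $[\eta,2\eta]$. The noisy ones have weight at most $\eta/4$. By Lemma 3 and Markov's inequality, so do those whose partners in reversed pairs weigh more than $128c/\eta$.

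The remaining ones lie in $W$ and weigh at least $\eta/2$, while $w(W)\le10\lambda+1/2+\eta/4\le1$. One of them is therefore drawn with probability at least $\eta/4$. A mislabelled attribute is then noisy or forms a reversed pair with $V$. Finally, $8/\lambda\le4/\eta$. ∎

### 4.2 Correcting the labels

Imposing the first labels might cost a large multiple of $c$. We cannot expect to recover the true labels, since an attribute may do equally well in distant positions. We shall instead group the rare attributes into a constant number of classes, within which any attribute can take the place of any other.

Write $\alpha^{X\leftarrow t}$ for $\alpha$ with $X$ set to $t$, and define
$$g_X(\alpha,\beta)=g(\alpha^{X\leftarrow1},\beta^{X\leftarrow0}),\qquad \sigma_X(\alpha,\beta)=\sigma(\alpha^{X\leftarrow1},\beta^{X\leftarrow0}).$$

Let $M$ be a set of attributes and $f$ a map from $M$ to the attributes. We build a structure $\sigma^f$ in which each $X\in M$ imitates $f(X)$. Just above each node labelled $Y$, insert a chain of nodes for the attributes of $f^{-1}(Y)$. They carry the sign of that node, are linked by 0-edges, and have arbitrary 1-subtrees. Then replace each original node labelled by a member of $M$ with its 0-subtree.

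**Lemma 5.** *If $w(M)\le a$ and $p_{f(X)}\le a$ for all $X\in M$, then*
$$\mathrm{err}(\sigma^f)-\mathrm{err}(\sigma)=\sum_{X\in M}p_X\,\mathbb E\big[g_X(\sigma_X-\sigma_{f(X)})\big]+O(a\,w(M)).$$

*Proof.* The left side equals $\frac12\mathbb E[g(\sigma-\sigma^f)]$. Pairs showing no 1 on $M$ are ordered alike by the two structures. Pairs showing at least two have probability at most $2w(M)^2$.

The event that the only 1 on $M$ is $\alpha(X)$ has probability $p_X(1-O(a))$. To sample from it, draw $\alpha,\beta\sim\mu$ and overwrite their values on $M$. With probability $1-O(a)$, both were already 0 on $M\cup\{f(X)\}$. In that case $g$, $\sigma$ and $\sigma^f$ take on the overwritten pair the values that $g_X$, $\sigma_X$ and $\sigma_{f(X)}$ take on the original pair. The event that the only 1 is $\beta(X)$ contributes the same amount by symmetry. ∎

Use Proposition 1 to compute a structure $\tau$ of error at most $\mathrm{opt}+\rho$. It disagrees with $\sigma$ with probability at most $3\rho$.

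The *rank* of $\alpha$ under a structure is the mass of the outcomes below $\alpha$, plus $z\mu(\alpha)$, where $z$ is an independent uniform number in $[0,1]$. Ranks are uniform in $[0,1]$. Cut this range into $1/a$ *buckets* of length $a$, and let $b(\alpha)$ be the bucket of $\alpha$ under $\tau$.

The *profile* of $X$ is the matrix with entries $\mathbb E[g_X\,1_{b(\alpha)=i,\ b(\beta)=j}]$. It can be estimated from examples satisfying $E_X$, by resampling $X$ in both outcomes before computing buckets.

For every $X$ other than the pivot with $p_X\le a$, estimate the entries within $a^3$ and round them to multiples of $a^3$. Attributes with the same rounded profile form a *class*. The number of classes is bounded by a function of $\eta$.

**Lemma 6.** *If $X$ and $Y$ are in the same class, then $\mathbb E[g_X(\sigma_X-\sigma_Y)]\le O(a)$.*

*Proof.* Let $Z$ be any attribute. The nodes of $\sigma$ labelled $Z$ partition the outcomes into intervals. If $\alpha$ and $\beta$ lie in different intervals, then $\sigma_Z(\alpha,\beta)=\sigma(\alpha,\beta)$. Otherwise $\sigma_Z(\alpha,\beta)$ is the sign of their common node.

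Thus $\sigma_Z$ is nondecreasing in the $\sigma$-rank of $\alpha$ and nonincreasing in that of $\beta$. In the grid of pairs of $\sigma$-buckets, it is nonconstant on at most one square of each antidiagonal. These squares have total probability at most $2a$.

With the same $z$, the ranks of an outcome under $\sigma$ and $\tau$ differ by at most $3\rho=3a^3$ in expectation. Its buckets differ only if the ranks differ by more than $a^2$, or the $\sigma$-rank is within $a^2$ of a bucket boundary. This has probability at most $5a$.

So $\sigma_Z$ equals a $\pm1$-valued function of $(b(\alpha),b(\beta))$ except with probability $O(a)$. The profiles of $X$ and $Y$ differ by $O(a)$ in total, hence
$$\mathbb E[g_X\sigma_Z]=\mathbb E[g_Y\sigma_Z]+O(a)\qquad\text{for every }Z. \tag{1}$$

Apply Lemma 5 with $M=\{Y\}$ and $f(Y)=X$. Since $\sigma$ is optimal, $\mathbb E[g_Y(\sigma_X-\sigma_Y)]\le O(a)$. Now use (1) with $Z=X$ and $Z=Y$. ∎

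A *correction* is a map from pairs (class, first label) to labels. It gives a *final label* to every member of a class, and the other attributes keep their first labels. The procedure tries every correction. Their number $J$ is bounded by a function of $\eta$.

**Lemma 7.** *In the event of Lemma 4, some correction has the following properties. Let $P$ be the set of attributes with nonzero final label.*

- *The attributes whose final and true labels differ have weight at most $a$. If there is no pivot, $P$ contains all attributes.*
- *There is a structure $\sigma'$ of error at most $\mathrm{opt}+O(\eta^2)c$ whose spine begins with $P$ in some order, signed by the final labels. The pivot, if any, comes next, with sign $\hat s(V)$.*

*Proof.* Keep a first label if it is the true label of some member of the class. Otherwise replace it by the true label of any member.

Let $M$ be the set of attributes whose final and true labels differ. Correct first labels are kept, so $w(M)\le132c/\eta\le a$. In particular, every $X\in M$ belongs to a class. Its final label is the true label of a classmate, which we call $f(X)$. If there is no pivot, no true label is 0, so no final label is 0.

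The spine of $\sigma'=\sigma^f$ has the required form, because the pivot belongs to neither $M$ nor $f(M)$. By Lemmas 5 and 6, its error exceeds opt by $O(a\,w(M))=O(\eta^2)c$. ∎

### 4.3 Ordering the chosen attributes

The procedure discards a correction if $w(P)>3\eta$. It keeps the one of Lemma 7, for which $w(P)\le2\eta+a$. From now on, conflicts refer to the final signs.

Call a conflict between $X,Y\in P$ *clean* if both outcomes are 0 on the rest of $P$. It has probability
$$2Q\,o_Xo_Y\ge p_Xp_Y,\qquad\text{where } o_X=\frac{p_X}{1-p_X},\quad Q=\prod_{Z\in P}(1-p_Z)^2 .$$
Let $t_{XY}=1-t_{YX}$ be the probability that the answer follows $Y$, given a clean conflict. An order $\pi$ of $P$ makes on clean conflicts the error
$$F(\pi)=2Q\sum_{X\text{ before }Y}o_Xo_Y\,t_{XY}.$$

We use the following theorem of Kenyon-Mathieu & Schudy (2007). Given nonnegative numbers with $t_{uv}+t_{vu}=1$ on the pairs of a finite set, and a fixed $\eta>0$, one can find in polynomial time an order that minimizes $\sum_{u\text{ before }v}t_{uv}$ within a factor $1+\eta$.

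To apply it, estimate the $t_{XY}$ and replace each $X$ by $\lceil No_X\rceil$ copies, for a large polynomial $N$. Among the copies of one attribute, use 0–1 costs that vanish on some fixed order. An order of $P$ gives an order of the copies with the corresponding cost. Conversely, keeping one random copy of each attribute turns an order of the copies into an order of $P$ of no greater expected weighted cost. This choice can be derandomized by conditional expectations. We obtain an order $\hat\pi$ with
$$F(\hat\pi)\le(1+\eta)\min_\pi F(\pi)+\varepsilon' . \tag{2}$$
The procedure lists the opening made of $P$ in the order $\hat\pi$, followed by the pivot, if any, with sign $\hat s(V)$.

*Proof of Proposition 2.* Assume the event of Lemma 4, and let $O$ come from the correction of Lemma 7. Every cell of $O$ other than its all-zero cell has mass at most $1/2$. If there is no pivot, the all-zero cell is a singleton. Otherwise $w(P)+p_V\ge\eta-a\ge\eta/2$, so its mass is at most $e^{-\eta/2}$. This proves the first property.

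Let $\pi'$ be the order of $P$ on the spine of $\sigma'$. Let $\sigma''$ begin with $O$ and agree with $\sigma'$ inside each cell of $O$.

Given a pair of outcomes, consider the attributes of $P$ on which it shows a 1. If there are none, or if the first of them is the same for $\hat\pi$ and $\pi'$, then $\sigma'$ and $\sigma''$ agree on the pair. Otherwise they include two attributes $X,Y$ that the orders rank oppositely. If the pair shows exactly two values 1 on $P$, the structures disagree only on a clean conflict. The probability of a 1 on $X$, a 1 on $Y$ and a third 1 on $P$ is at most $8p_Xp_Yw(P)$.

Let $I$ be the sum of $p_Xp_Y$ over the oppositely ranked pairs. We have shown
$$\mathrm{err}(\sigma'')-\mathrm{err}(\sigma')\le F(\hat\pi)-F(\pi')+24\eta I .$$
On a clean conflict of such a pair, one of the two orders errs. So $I\le F(\hat\pi)+F(\pi')$, and by (2) the right side is at most $49\eta F(\hat\pi)+\varepsilon'$. Finally, $F(\hat\pi)\le\mathrm{err}(O)$ and $\mathrm{val}(O)\le\mathrm{err}(\sigma'')$. ∎

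## 5 An approximation scheme

### 5.1 Arbitrary product distributions

A product distribution conditioned on a cell $T$ is again a product, so Propositions 1 and 2 apply inside $T$. We multiply conditional errors by $\mu(T)^2$, so that errors add over disjoint cells. We write $\mathrm{opt}(T)$ and $c(T)$ for the rescaled quantities. Put
$$L=\lceil(2/\eta)\ln(1/\varepsilon)\rceil,\qquad B=8L/\eta,\qquad\varepsilon'=\varepsilon^2/B .$$

**Algorithm 1** $\mathsf{Fit}(T,j)$

*Input:* a cell $T$ and a budget $j$. *Output:* a structure on $T$.

1. If $T$ is a singleton, $\mu(T)\le\varepsilon$ or $j=0$, return an arbitrary structure.
2. Form the following candidates:
   - (a) the structure given by Proposition 1 in $T$, with $\zeta=\eta\rho$;
   - (b) for each opening listed by Proposition 2 in $T$, that opening with $\mathsf{Fit}(C,j-1)$ in each of its cells $C$;
   - (c) $\mathsf{Fit}(T,j-1)$.
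3. Estimate their errors within $\varepsilon'$ and return the best.

*Proof of Theorem 1.* Run $\mathsf{Fit}$ on the set of all outcomes with budget $B$. From one depth of the recursion to the next, the total mass of the calls grows by a factor at most $J+1$. So at most $B(J+1)^B/\varepsilon$ calls get past step 1. This is polynomial for fixed $\eta$.

For the analysis, select one candidate at each call, from the root down:

- (a), if $\mathrm{opt}(T)>\rho\mu(T)^2$;
- otherwise an opening with both properties of Proposition 2, if one is listed;
- otherwise (c).

Let $\tau^*$ be the structure assembled from these selections. The selected calls at one depth have disjoint cells, so at most $B/\varepsilon$ selected calls get past step 1. By induction, the output has error at most $\mathrm{err}(\tau^*)+2\varepsilon$.

Since $\mathrm{val}(O)=\mathrm{err}(O)+\sum_C\mathrm{opt}(C)$, the excess $\mathrm{err}(\tau^*)-\mathrm{opt}$ telescopes. It is the sum of $\mathrm{val}(O)-\mathrm{opt}(T)$ over the selected openings, plus the excesses in the cells where the selection ends.

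*Final cells.* Where (a) is selected, the excess is at most $\eta\,\mathrm{opt}(T)$. These terms total at most $\eta\,\mathrm{err}(\tau^*)$. Singletons contribute nothing, and cells of mass at most $\varepsilon$ contribute at most $\varepsilon$ in all.

There remain the cells where the budget runs out. Follow the selected calls containing a fixed outcome. Given the past, each one ends the selection or selects an opening with probability at least $\eta/4$. After $L$ openings the selection has ended. By Chernoff's bound, the budget runs out first with probability at most $e^{-L/4}\le\varepsilon$. So with probability at least $0.9$ these cells have total mass at most $10\varepsilon$.

*Openings.* By Proposition 2 their contribution is at most
$$O(\eta)\,\mathrm{err}(\tau^*)+O(\eta^2)\sum_Tc(T)+\varepsilon ,$$
where $T$ ranges over the cells in which an opening is selected.

To bound $c(T)$, follow $\tau^*$ down from $T$, stopping at the leaves and at the nodes of mass at most $\lambda\mu(T)/2$. This gives an admissible partition of $T$. Consider the structure that follows $\tau^*$ down to this partition and agrees, inside each part, with the optimal structure of $T$. It cannot beat that optimal structure. Hence the latter errs no more than $\tau^*$ on the separated pairs. So $c(T)$ is at most the error of $\tau^*$ at its nodes within $T$ of mass above $\lambda\mu(T)/2$.

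The cells $T$ containing a given node are nested, and their masses fall by a factor at least $e^{\eta/2}$ each time. The node is therefore counted at most $1+(2/\eta)\ln(2/\lambda)=O(1/\eta)$ times. Thus $\sum_Tc(T)=O(1/\eta)\,\mathrm{err}(\tau^*)$.

Altogether $\mathrm{err}(\tau^*)\le\mathrm{opt}+O(\eta)\,\mathrm{err}(\tau^*)+O(\varepsilon)$. Taking $\eta$ small enough in terms of $\delta$ completes the proof. ∎

### 5.2 Distributions without rare values

The degree of the polynomial in Theorem 1 grows very quickly with $1/\delta$. Without rare values, a much simpler algorithm does better.

**Proposition 3.** *Fix $\gamma>0$, and let $\mu$ be a product distribution with all $p_X\in[\gamma,1/2]$. For $n\ge2$ and $\delta\le1/2$, the guarantee of Theorem 1 can be met in time $n^{O(\log(1/\delta))}\mathrm{poly}(1/\varepsilon)$, with implied constants depending only on $\gamma$.*

*Proof.* In each non-singleton cell of mass above $\varepsilon$, return the better of two candidates, with errors estimated within $\varepsilon^2/n$. There will be at most $n/\varepsilon$ such cells. Work conditionally on the cell, and let $\rho_0=\gamma^2/48$.

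The first candidate takes as root the signed attribute $X$ least often contradicted given $E_X$, according to estimates of accuracy $\gamma/24$. It recurses on both children. Suppose $\mathrm{opt}\le\rho_0$. Given any $E_X$, an optimal structure then errs with probability at most $2\rho_0/\gamma=\gamma/24$. It never contradicts its signed root. By the calculation in Lemma 3, it contradicts every other signed attribute with probability at least $\gamma/3$. The estimates are therefore at most $\gamma/12$ for the root and at least $\gamma/4$ for the others. The root is found and nothing is lost.

For the second candidate, choose $k=O(\log(1/\delta))$ with $(1-\gamma)^k\le\delta\rho_0/2$. By dynamic programming over the $n^{O(k)}$ cells fixing at most $k$ attributes, minimize within $\delta\rho_0/2$ the error on the pairs decided in the first $k$ levels. Complete the tree arbitrarily. The remaining distinct pairs have probability at most $(1-\gamma)^k$. If $\mathrm{opt}>\rho_0$, this candidate has error at most $(1+\delta)\mathrm{opt}$.

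Induction gives a total error of at most $(1+\delta)\mathrm{opt}+O(\varepsilon)$. ∎

## 6 Limits of model approximation

A *statistical query* of tolerance $t$ returns, within $t$, the expectation of a $[-1,1]$-valued function of an example. The next result applies the orthogonality argument of Blum *et al.* (1994).

**Proposition 4.** *Let $\mu$ be uniform, $1\le k<n$ and $\delta,\varepsilon\le2^{-k-4}$. Suppose that an algorithm makes $q$ statistical queries of tolerance $t$ and, for every $g$, returns with probability $2/3$ a predictor of error at most $(1+\delta)\mathrm{opt}+\varepsilon$. The predictor need not be a structure. Then*
$$q/t^2+4^{k+2}\ge\tfrac23\binom{n-1}{k}.$$

*Proof.* Fix an attribute $X$. For each set $U$ of $k$ other attributes, let $\chi_U$ be their $\pm1$-valued parity and put
$$g_U(\alpha,\beta)=\tfrac12\big(\alpha(X)-\beta(X)\big)\big(\chi_U(\alpha)+\chi_U(\beta)\big).$$
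These functions are antisymmetric, bounded by 1 and mutually orthogonal. A structure that tests $U$ first, and then $X$ with sign $\chi_U$, has $\mathbb E[\sigma g_U]=2^{-k-1}$. Since $\mathrm{opt}\le1/2$, a successful predictor $h$ must have $\mathbb E[hg_U]\ge2^{-k-2}$.

Fix the random choices of the algorithm, and answer its queries as if $g=0$. Write a query as $\varphi_0(\alpha,\beta)+y\,\varphi_1(\alpha,\beta)$, where $y$ is the answer in the example. The reply is valid for $g_U$ unless $|\mathbb E[\varphi_1g_U]|>t$. By Bessel's inequality this happens for at most $1/t^2$ sets $U$ per query. The same inequality shows that the output succeeds for at most $4^{k+2}$ sets. Averaging over $U$ and the random choices gives the bound. ∎

So, for statistical query algorithms, the exponent in Proposition 3 has the right order, and $\delta$ cannot be 0 in Theorem 1. We next show that some assumption on the distribution is needed.

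**Proposition 5.** *Fix $C\ge1$, and let the two outcomes be drawn independently from an arbitrary distribution. Unless NP = RP, no polynomial-time algorithm returns with probability $2/3$ a structure of error at most $C\,\mathrm{opt}+\varepsilon$.*

*Proof.* Feldman *et al.* (2012) prove the following for every constant $\xi>0$. Given a distribution of labelled Boolean vectors on which some conjunction has error at most $\xi$, it is NP-hard to find a halfspace of error at most $1/2-\xi$.

Take one attribute for each literal. Represent a vector $z$ by the outcome $\alpha_z$ that is 1 on the literals true in $z$. Let $\mu$ give the all-zero outcome $\mathbf 0$ with probability $1-\xi$, and $\alpha_z$ for a random $z$ otherwise. The comparison of $\alpha_z$ with $\mathbf 0$ is answered by the label of $z$. Other comparisons are answered arbitrarily.

For any structure, $\sigma(\alpha_z,\mathbf 0)$ is the sign of the first literal on the spine that is true in $z$. This is a halfspace in $z$, as geometrically decreasing weights show. If its error is $e$, then
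$$2\xi(1-\xi)e\le\mathrm{err}(\sigma)\le2\xi e+\xi^2 .$$
Every conjunction arises in this way: put the negations of its literals first with sign $-$, and the other literals after them with sign $+$. Hence $\mathrm{opt}\le3\xi^2$.

With $\varepsilon=\xi^2$, the algorithm would yield a halfspace with $e\le(3C+1)\xi$. This is below $1/2-\xi$ for small $\xi$, and it can be checked on the given distribution. ∎

## 7 Conclusion and future work

For independent outcomes from any product distribution on binary attributes, conditional lexicographic orderings can be fitted to arbitrary answers in polynomial time, within any fixed factor above 1 and an additive $\varepsilon$. The output is itself an LP-structure, and it competes with structures of exponential size. The factor cannot be removed by statistical query algorithms, and the assumption on the distribution cannot be dropped altogether unless NP = RP.

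The general scheme is not practical, because its degree is very large. We do not know whether the exponent $O(\log(1/\delta))$ of Proposition 3 can be attained in the presence of rare values. Our proofs also leave open attributes with larger domains, weakly dependent attributes, and the case where the output must belong to one of the five smaller classes of Booth *et al.*
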